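# Finite Dictionaries Characterize Regularization-Independent Rates in Decentralized Bilevel Optimization with Curvature-Dominated Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized bilevel optimization without lower-level strong convexity can be approached by adding a quadratic term of weight $\mu$ to each lower-level problem. The resulting guarantees deteriorate polynomially as $\mu\to0$. We determine when this loss is avoidable in the following setting. The lower-level Hessians range over a convex cone $\mathcal K$ of positive semidefinite matrices containing the identity, and they dominate the mixed and third derivatives of the lower-level objectives.

We prove a dichotomy. Suppose $\mathcal K$ lies in a cone generated by finitely many rank-one positive semidefinite matrices (a *finite dictionary*). Then a warm-started single-loop method, with two local linear solves per round, reaches an $\epsilon$-stationary point of the regularized hyper-objective in $O(\epsilon^{-2})$ rounds. The constant is independent of $\mu$, and no growth condition or multiplier bound is needed. For every other cone, no deterministic algorithm has a bound uniform in the instance, $\mu$ and the upper-level dimension, even with exact lower-level solvers.

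The key step is a converse to the Dikin–Stewart–Todd theorem on weighted least squares. For price coupling, which need not satisfy the domination condition, we also separate one agent from two.

## 1 Introduction

In decentralized bilevel optimization (DBO), $m$ agents on a connected network solve

$$
\min_{x\in\mathbb R^{p_1},\ y_i\in\mathcal S_i(x)}\ \frac1m\sum_{i=1}^m f_i(x,y_i),\qquad \mathcal S_i(x)=\arg\min_{y\in\mathbb R^{p}} g_i(x,y). \tag{1}
$$

Only agent $i$ knows the upper-level (UL) objective $f_i$ and the lower-level (LL) objective $g_i$. Most analyses assume lower-level strong convexity (LLSC).

Qin et al. (2025) proposed DUET for LL objectives that are merely convex. It adds a quadratic regularizer with diminishing weight $\mu$ and descends the resulting hyper-objective $\Phi_\mu$. The general smoothness bound for $\Phi_\mu$ is of order $\mu^{-3}$, so $\mu$ must decay slowly and the step-sizes must shrink with it. The reported rates for the squared KKT residual are $T^{-2/7}$ and $T^{-2/5}$, under two boundedness assumptions on the multipliers.

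Convexity alone cannot give hypergradient guarantees (Chen et al., 2024). The usual remedy is a growth condition, whose constant then takes the place of $\mu$. We ask a different question: *which families of lower-level curvature allow the regularizer to vanish at no cost in the rate?*

Two obstacles arise. First, $x$ may push on $y$ in directions where $g_i$ has almost no curvature. This makes the solution jump even when $p=1$. We exclude it by a domination condition, which holds, for example, when $x$ shifts the arguments of convex scalar losses. Second, nearly singular Hessians can amplify motion when they are added. We characterize exactly when this second obstacle is absent.

- **A structure theorem.** Averages of unit vectors, with matrix weights from a convex cone $\mathcal K\ni I$, are uniformly bounded if and only if $\mathcal K$ has a finite dictionary (Theorem 1). The "if" direction is classical. To our knowledge the converse is new.

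- **Rates independent of the regularizer.** With a finite dictionary and dominated coupling, $\Phi_\mu$ is Lipschitz uniformly in $\mu\ge0$. If third derivatives are also dominated, it is uniformly smooth (Theorem 2), and a warm-started Newton-type method has rate $O(1/T)$ for every fixed $\mu>0$ (Theorem 3). When domination holds globally, this gives a squared KKT residual of $O(1/T)$ for (1), with no multiplier bound.

- **A matching impossibility.** Under the same domination conditions, the dimension-free deterministic complexity is $\Theta(\epsilon^{-2})$ if $\mathcal K$ has a finite dictionary, and infinite otherwise (Theorem 4).

- **One agent versus two.** When $x$ is a price vector, a change of variables makes every one-agent problem uniformly Lipschitz. For two or more agents it does so exactly for cones with a finite dictionary. For unrestricted curvature, two agents can make global minimization arbitrarily expensive (Theorem 5).

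## 2 Related Work

**1) Bilevel optimization without LLSC.** KKT-type guarantees for convex LL problems were given by Liu et al. (2023), Lu and Mei (2024) and, over networks, Qin et al. (2025). Dong et al. (2026) study Newton-based methods beyond LLSC.

Hypergradient guarantees are known under the Polyak–Łojasiewicz (PL) condition (Chen et al., 2024) and under uniform convexity (Wu et al., 2026), with constants that depend on the growth modulus. Yang et al. (2026) obtain Clarke stationarity for locally Lipschitz hyper-objectives. Theorem 2 gives a way to verify Lipschitz continuity without an error bound. For general coupling, polynomial dependence on the condition number is unavoidable (Chen et al., 2026).

**2) Bounds independent of weights.** Dikin (1974), Stewart (1989), Todd (1990) and Ben-Tal and Teboulle (1990) showed that weighted least-squares solutions are bounded uniformly over positive diagonal weights. Forsgren and Sporre (2001) extended this to combinations of fixed semidefinite matrices. Vavasis and Ye (1996) used such a bound to solve linear programs in time that depends only on the constraint matrix.

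The Lipschitz part of Theorem 2 is close in spirit to sensitivity results for separable convex programs (Granot and Veinott, 1985; Hochbaum and Shanthikumar, 1990). We add the converse and its consequences for DBO.

| Method | Setting | Main LL condition | Rate (squared residual) |
|---|---|---|---|
| F²BA (Chen et al., 2024) | Centralized | PL | $\tilde O(1/T)$, depends on the PL constant |
| DUET (Qin et al., 2025) | Decentralized | Convex, bounded multipliers | $T^{-2/7}$ or $T^{-2/5}$ |
| This paper (uses linear solves) | Decentralized | Convex, finite dictionary, domination | $O(1/T)$, no growth constant |

## 3 Curvature Cones and the Newton Tracking Algorithm

**1) Regularization.** For $\mu>0$, let

$$
y_{i,\mu}(x)=\arg\min_y\Big\{g_i(x,y)+\frac\mu2\|y\|^2\Big\},\qquad \Phi_\mu(x)=\frac1m\sum_i f_i(x,y_{i,\mu}(x)).
$$

This is the regularization of DUET up to a reparametrization of $\mu$. Let $y_{i,0}(x)$ be the minimum-norm point of $\mathcal S_i(x)$, which defines $\Phi_0$. It is standard that $\|y_{i,\mu}(x)\|\le\|y_{i,0}(x)\|$ and that $y_{i,\mu}(x)\to y_{i,0}(x)$ as $\mu\to0$.

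**2) Curvature cones.** A *curvature cone* is a convex cone $\mathcal K$ of symmetric positive semidefinite $p\times p$ matrices containing $0$ and $I$. It has a *finite dictionary* if there are unit vectors $a_1,\dots,a_n$ with

$$
\mathcal K\subseteq\Big\{\sum_{k=1}^n w_ka_ka_k^\top:\ w\ge0\Big\}.
$$

The weights $w_k$ may vanish or differ by arbitrary factors. For $H\in\mathcal K$, define

$$
\mathcal Z(H)=\Big\{\sum_{j=1}^J H_ju_j:\ J\ge1,\ H_j\in\mathcal K,\ \sum_jH_j=H,\ \|u_j\|\le1\Big\}.
$$

These are the changes in the gradient obtained by splitting the curvature into pieces and shifting each piece by at most one unit. The set $\mathcal Z(H)$ is convex and symmetric, and $\mathcal Z(H)\subseteq\mathcal Z(H+\mu I)$. Put

$$
\chi=\sup_{\substack{H\in\mathcal K,\ H\succ0\\ z\in\mathcal Z(H)}}\|H^{-1}z\|,\qquad
\chi_2=\sup_{\substack{A,B\in\mathcal K\\ A+B\succ0}}\|(A+B)^{-1}A\|.
$$

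**3) Consensus.** Agents mix with a symmetric doubly stochastic matrix $M$ supported on the network. We assume $\lambda=\|M-\frac1m\mathbf 1\mathbf 1^\top\|<1$.

**4) The algorithm.** Write $H_{i,\mu}=\nabla^2_{yy}g_i+\mu I$. All agents start at a common point $x_1$, with $h_{i,0}=d_{i,0}=0$. Round $t\ge1$ has three steps.

- *Step 1 (Hypergradient).* At $(x_{i,t},y_{i,t})$, compute
$$d_{i,t}=\nabla_xf_i-\nabla^2_{xy}g_i\,H_{i,\mu_t}^{-1}\nabla_yf_i.$$

- *Step 2 (Tracking and mixing).* Set
$$h_{i,t}=\sum_jM_{ij}h_{j,t-1}+d_{i,t}-d_{i,t-1},\qquad x_{i,t+1}=\sum_jM_{ij}x_{j,t}-\alpha h_{i,t}.$$

- *Step 3 (One Newton step).* With derivatives taken at $(x_{i,t+1},y_{i,t})$, set
$$y_{i,t+1}=y_{i,t}-H_{i,\mu_{t+1}}^{-1}\big(\nabla_yg_i+\mu_{t+1}y_{i,t}\big).$$

Step 2 is the gradient tracking used in DUET. Steps 1 and 3 replace its local gradient steps by linear solves.

## 4 Theoretical Convergence Rate Analysis

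Write $c_i=\nabla_yg_i$ and $H_i=\nabla^2_{yy}g_i$, and let $\partial$ denote differentiation. Fix constants $L_f,L\ge1$ and $R\in[1,\infty]$.

**Assumption 1 (UL objectives).** Each $f_i$ is bounded below, and both $f_i$ and $\nabla f_i$ are $L_f$-Lipschitz.

**Assumption 2 (Dominated coupling).** Each $c_i$ is $C^1$, and $H_i\in\mathcal K$ everywhere. For every $x$, the set $\mathcal S_i(x)$ contains a point of norm at most $R$. Whenever $\|y\|\le R+1$,
$$\partial_xc_i[\xi]\in L\,\mathcal Z(H_i)\quad\text{for all unit }\xi.$$

**Assumption 3 (Dominated third derivatives).** Each $c_i$ is $C^2$. Whenever $\|y\|\le R+1$,
$$\partial^2c_i[\zeta,\zeta']\in L\,\mathcal Z(H_i)\quad\text{for all unit }\zeta,\zeta'\in\mathbb R^{p_1+p}.$$

Assumptions 2 and 3 are unchanged when $g_i$ is multiplied by a positive number, so they impose no lower bound on curvature. Section 5 verifies them for several models, including LLSC. We set

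$$
\Lambda=\chi L,\qquad \Delta=\frac1m\sum_i\big(f_i(x_1,0)-\inf f_i\big)+\max_i\|y_{i,0}(x_1)\|.
$$

**Theorem 1 (Structure).** *For every curvature cone, $1\le\chi_2\le\chi\le2p\chi_2$. These quantities are finite if and only if $\mathcal K$ has a finite dictionary. In that case*

$$
\chi\le\max_B\ \max_{s\in[-1,1]^p}\|A_B^{-1}s\|, \tag{2}
$$

*where $A_B$ ranges over the invertible matrices whose rows are dictionary vectors.*

**Theorem 2 (Uniform regularity).** *Let $\mathcal K$ have a finite dictionary, and let Assumptions 1 and 2 hold.*

*(a) For every $\mu\ge0$, $\Phi_\mu$ is $2L_f\Lambda$-Lipschitz.*

*(b) If $R=\infty$, each $\mathcal S_i$ is $\Lambda$-Lipschitz in Hausdorff distance.*

*(c) If Assumption 3 also holds, $\nabla\Phi_\mu$ exists and is $4L_f\Lambda^3$-Lipschitz for every $\mu\ge0$. Moreover, $\nabla\Phi_\mu\to\nabla\Phi_0$ uniformly on bounded sets.*

With $\bar x_t=\frac1m\sum_ix_{i,t}$, we measure progress by

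$$
\Pi_t=\|\nabla\Phi_{\mu_t}(\bar x_t)\|^2+\sum_i\|x_{i,t}-\bar x_t\|^2+\sum_i\|y_{i,t}-y_{i,\mu_t}(x_{i,t})\|^2.
$$

Unlike the measure of Qin et al., it has no multiplier term.

**Theorem 3 (Convergence rate).** *Let $\mathcal K$ have a finite dictionary, and let Assumptions 1–3 hold. Let $\mu_t>0$ be nonincreasing, with*

$$
\delta_t:=(1+R)\log\frac{\mu_t}{\mu_{t+1}}\le\frac1{16\Lambda}.
$$

*If $R=\infty$, take $\mu_t$ constant and read $\infty\cdot0$ as $0$. Suppose that $\|y_{i,1}-y_{i,\mu_1}(x_1)\|\le1/(8\Lambda)$ for all $i$. Then there are $\alpha>0$ and $C$ such that, for all $T$,*

$$
\frac1T\sum_{t=1}^T\Pi_t\le\frac{C\big(1+\Delta+(1+R)\log(\mu_1/\mu_T)\big)}{T}.
$$

*Both $1/\alpha$ and $C$ depend only on $\Lambda,L_f,m$ and $1/(1-\lambda)$, and do so polynomially.*

For Problem (1), let $\mathrm{KKT}(x,y,v)$ be the squared gradient norm, in all variables, of the Lagrangian

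$$
\frac1m\sum_if_i(x,y_i)-\sum_i\langle v_i,\nabla_yg_i(x,y_i)\rangle .
$$

Here $x$ is common to all agents.

**Corollary 1.** *Let $\mathcal K$ have a finite dictionary, and let Assumptions 1–3 hold with $R=\infty$. Run the warm-started algorithm with $\mu_t\equiv1/T$ on the objectives $f_i(x,u_i+w)$ and $g_i(x,u_i+w)$. The UL variable is $(x,u_1,\dots,u_m)$, started at $(x_1,0)$, and the LL variable is $w$. Solving the regularized LL problems at the best network average of the first $T$ rounds gives a point with*

$$\mathrm{KKT}(x,y,v)\le C(1+\Delta)^2/T,$$

*where $C$ depends on the same quantities as in Theorem 3.*

For the converse, fix the network and constants $L_f\ge1$, $L\ge2$, $R\ge1$ and $\Delta_0\ge4$. An oracle call at $(i,x,y)$ returns all existing derivatives of $f_i$ and $g_i$, including their values, and the exact solution $y_{i,\mu}(x)$.

Let $N(\mathcal K,\epsilon)$ be the least number of calls with which a deterministic algorithm always outputs $x$ satisfying $\|\nabla\Phi_\mu(x)\|\le\epsilon$. The worst case is over $\mu>0$, over $p_1$, and over instances satisfying Assumptions 1–3 with $\Delta\le\Delta_0$.

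**Theorem 4 (Dichotomy).** *Let $0<\epsilon\le1$. If $\mathcal K$ has a finite dictionary, then*

$$
\frac{c\,\chi}{p\,\epsilon^2}-2\ \le\ N(\mathcal K,\epsilon)\ \le\ \frac{\mathrm{poly}(\chi)}{\epsilon^2}
$$

*for an absolute constant $c>0$. Otherwise $N(\mathcal K,\epsilon)=\infty$.*

The proofs are in Appendix A. Three remarks explain the scope of these results.

- *Schedules.* If $R<\infty$, every schedule $\mu_t=(t+t_0)^{-P}$ with $P>0$ and $t_0$ large gives the rate $O(\log T/T)$. With constant $\mu$, the first $T$ averages stay in a ball independent of $\mu$. By Theorem 2(c), for each instance and $T$, the $O(1/T)$ bound therefore holds for the unregularized $\nabla\Phi_0$ once $\mu$ is small enough.

- *The warm start is local.* The choice $y_{i,1}=0$ is valid when $\mu_1\ge8\Lambda\|c_i(x_1,0)\|$. If $R<\infty$, repeating Step 3 with $x$ frozen lowers $\mu_1$ by a factor $r$ in $O(\Lambda R\log r)$ steps, without communication.

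- *Size of the constant.* For graph dictionaries, $\chi$ is polynomial in $p$. For dense features it can be very large. Theorem 4 shows that a polynomial dependence on $\chi$ cannot be removed over the class.

**Discussions.** Qin et al. name the presence of several LL tasks as a main difficulty of DBO. Price coupling makes this precise. Let $p_1=p$ and

$$g_i(x,y)=G_i(y)-\langle x,y\rangle,\qquad G_i\in C^2,\quad\nabla^2G_i\in\mathcal K.$$

This coupling need not be dominated, and the LL solutions may jump. For $\mu>0$, the map $x\mapsto s=x+\frac1m\sum_iy_{i,\mu}(x)$ is $C^1$ and strongly monotone, hence a diffeomorphism. This is the parametrization of Minty (1962) for the average response. Put $\Psi_\mu(s)=\Phi_\mu(x(s))$.

**Theorem 5 (Price coupling).** *Let Assumption 1 hold with $L_f=1$.*

*(a) If $m=1$, then $\Psi_\mu$ is $1$-Lipschitz for every $\mathcal K$ and $\mu>0$.*

*(b) Fix $m\ge2$. The functions $\Psi_\mu$ have a common Lipschitz constant over all instances and all $\mu>0$ if and only if $\mathcal K$ has a finite dictionary. The constant can then be chosen independently of $m$.*

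*(c) Let $m=p=2$, and let $\mathcal K$ be the full semidefinite cone. No fixed number of evaluations suffices to minimize $\Psi_\mu$ over $\|s\|\le3$ to accuracy $1/8$ with probability $2/3$, for all instances and $\mu$. This holds even if evaluations return $x(s)$, the responses, and the derivatives of each $G_i$ at its response.*

In the Lipschitz cases, by contrast, a grid of $O(\epsilon^{-p})$ evaluations gives accuracy $\epsilon$ on that ball, for every $\mu$.

## 5 Examples

We verify the assumptions analytically and report no numerical experiments.

**1) LLSC.** Suppose $\sigma I\preceq H_i\preceq\beta I$ and $\|\partial_xc_i\|,\|\partial^2c_i\|\le\beta$, and put $\kappa=\beta/\sigma$. Take $\mathcal K=\{H\succeq0:\lambda_{\max}(H)\le2\kappa\lambda_{\min}(H)\}$, for which $\chi\le2\kappa$. Since $H_i-\frac\sigma2I\in\mathcal K$, the set $\mathcal Z(H_i)$ contains the ball of radius $\sigma/2$. Assumptions 2 and 3 hold with $L=2\kappa$ and $R=\infty$.

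**2) A shared model with personal corrections.** Suppose that

$$g_i(x,y)=\sum_k\varphi_{ik}\big(\langle a_k,y\rangle-\theta_{ik}(x)\big)-\langle b_i,y\rangle$$

attains its minimum for every $x$. Here the $a_k$ are unit vectors, the $\varphi_{ik}$ are convex and $C^2$, and $\|\nabla\theta_{ik}\|\le\ell$. Use the cone generated by the $a_k$ and the coordinate vectors. Then

$$H_i=\sum_k\varphi_{ik}''a_ka_k^\top,\qquad \partial_xc_i[\xi]=-\sum_k\varphi''_{ik}\langle\nabla\theta_{ik},\xi\rangle a_k\in\ell\,\mathcal Z(H_i).$$

So Assumption 2 holds with $R=\infty$, however flat the losses are.

Suppose also that $|\varphi'''_{ik}|\le r\varphi''_{ik}$ and $\|\nabla^2\theta_{ik}\|\le\ell$. The first condition is that of Bach (2010), and it covers the squared, logistic and exponential losses. Differentiating once more gives Assumption 3 with constant $r(1+\ell^2)+\ell$.

**3) Graph models.** For the dictionary $\{e_a,(e_a-e_b)/\sqrt2\}$, bases correspond to spanning trees, and (2) gives $\chi\le\sqrt2\,p^{3/2}$. Example 2 then includes the dual of entropic optimal transport with a learned cost and temperature $\gamma$. Its smallest positive curvature can be exponentially small in $1/\gamma$, while $\Lambda$ is polynomial in $p$, $\ell$ and $1/\gamma$.

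**4) Least-squares reweighting.** Let $g_i=\frac12\sum_k\omega(x_k)(\langle a_k,y\rangle-b_{ik})^2$, where $\omega$ is the sigmoid and $|b_{ik}|\le1$. Use the cone of Example 2. The definition of $\chi$ gives $\|y_{i,\mu}\|\le\chi$. Since $|\omega'|,|\omega''|\le\omega$, Assumptions 2 and 3 hold with $R=\chi$ and $L=\chi+4$, for all sample weights and with no rank condition.

**5) A family without a dictionary.** Rank-one matrices span extreme rays of the semidefinite cone. So a cone containing infinitely many rank-one directions has no finite dictionary. This is the case for linear heads on freely learned features.

## 6 Conclusion

Under curvature domination, a finite dictionary is exactly the condition on a Hessian cone that lets the regularizer vanish at no cost in deterministic complexity. It includes LLSC and requires no lower bound on curvature. Our method uses local linear solves. We do not know whether Hessian-vector products alone can give comparable bounds.

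## Appendix A: Proof of Main Results

Steps 1 and 2 prove Theorem 1, Steps 3–6 prove the upper bounds, and Steps 7 and 8 prove Theorems 4 and 5. Fix a smooth $\rho:\mathbb R\to[-3,3]$ with $\rho(t)=t$ on $[-1,1]$, $|\rho'|\le1$ and $|\rho''|\le1/2$.

**Step 1: A finite dictionary bounds $\chi$.**

Clearly $1\le\chi_2\le\chi$. Let $H=\sum_jH_j\succ0$ and $z=\sum_jH_ju_j$, with $H_j\in\mathcal K$ and $\|u_j\|\le1$. For a unit vector $v$,

$$
\langle v,H^{-1}z\rangle\le\sum_j\|H_jH^{-1}v\|\le\sum_{a=1}^p\sum_j|v^\top H^{-1}H_je_a|\le2p\chi_2 .
$$

For the last inequality, fix $a$ and add up the $H_j$ of each sign separately. Thus $\chi\le2p\chi_2$.

Now suppose $H_j=\sum_kw_{jk}a_ka_k^\top$, and put $w_k=\sum_jw_{jk}$. Then $H=\sum_kw_ka_ka_k^\top$ and $z=\sum_kw_ks_ka_k$, where $s_k\in[-1,1]$ is a weighted mean of the numbers $\langle a_k,u_j\rangle$. Lemma 1(a) gives (2).

**Step 2: Finiteness of $\chi_2$ forces a finite dictionary.**

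We use induction on $p$, the case $p=1$ being trivial. By continuity, taking the closure of $\mathcal K$ does not change $\chi_2$, so assume $\mathcal K$ is closed. Its trace-one slice is compact. It therefore suffices to find, for each $H_0$ in that slice, one finite dictionary for all elements of $\mathcal K$ near $H_0$.

If $H_0\succ0$, apply Lemma 2. Otherwise let $V=\ker H_0$, so that $1\le\dim V<p$. In blocks with respect to $V\oplus V^\perp$, write

$$
H=\begin{pmatrix}P_H&Q_H\\Q_H^\top&S_H\end{pmatrix},\qquad H_0=\begin{pmatrix}0&0\\0&S_0\end{pmatrix},\quad S_0\succ0 .
$$

Let $A,B\in\mathcal K$ with $P_A+P_B\succ0$. By the Schur complement formula,

$$
(A+B+\tau H_0)^{-1}\longrightarrow\begin{pmatrix}(P_A+P_B)^{-1}&0\\0&0\end{pmatrix}\quad\text{as }\tau\to\infty .
$$

Apply the definition of $\chi_2$ to the pair $A$, $B+\tau H_0$, and pass to the limit. This gives

$$
\big\|(P_A+P_B)^{-1}\,[\,P_A\ \ Q_A\,]\big\|\le\chi_2. \tag{3}
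$$

There are two consequences.

1. The set $\{P_H:H\in\mathcal K\}$ is a curvature cone on $V$ with finite $\chi_2$. By induction it has a dictionary of unit vectors $b_1,\dots,b_n\in V$.
2. Taking $B=0$ in (3), we have $\|P_H^{-1}Q_H\|\le\chi_2$ whenever $H\in\mathcal K$ and $P_H\succ0$.

Fix points $q_1,\dots,q_r\in V^\perp$ whose convex hull contains the ball of radius $\chi_2$ in $V^\perp$. Let $H\in\mathcal K$ with $P_H\succ0$. Write $P_H=\sum_kw_kb_kb_k^\top$ with $w\ge0$, so that $\sum_kw_k=\operatorname{tr}P_H$. With $\Gamma=P_H^{-1}Q_H$,

$$
Q_H=\sum_kw_k\,b_k(\Gamma^\top b_k)^\top,\qquad\|\Gamma^\top b_k\|\le\chi_2 .
$$

Write $\Gamma^\top b_k=\sum_l\pi_{kl}q_l$ as a convex combination, and define

$$
H'=\sum_{k,l}w_k\pi_{kl}\,(b_k+q_l)(b_k+q_l)^\top .
$$

Then $P_{H'}=P_H$, $Q_{H'}=Q_H$ and $\|S_{H'}\|\le\operatorname{tr}P_H\cdot\max_l\|q_l\|^2$. So $H-H'$ is supported on $V^\perp$, where it equals $S_H-S_{H'}$.

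As $H\to H_0$ we have $\operatorname{tr}P_H\to0$, and hence $S_H-S_{H'}\to S_0$. By Lemma 2, one finite dictionary in $V^\perp$ represents $H-H'$ for all such $H$ in an open neighborhood of $H_0$. Together with the normalized vectors $b_k+q_l$, it represents $H$.

Finally, if $H\in\mathcal K$ lies in this neighborhood and $P_H$ is singular, apply the above to $H+\varepsilon I$ and let $\varepsilon\to0$. Finitely generated cones are closed, so the same dictionary represents $H$. This proves Theorem 1. ∎

**Step 3: Proof of Theorem 2.**

Drop the agent index and put $J_\mu=H_\mu^{-1}\partial_xc$. Since $\mathcal Z(H)\subseteq\mathcal Z(H_\mu)$, Assumptions 2 and 3 give, respectively,

$$
\|J_\mu\|\le\Lambda,\qquad\|H_\mu^{-1}\partial^2c[\zeta,\zeta']\|\le\Lambda\|\zeta\|\|\zeta'\| \tag{4}
$$

on the convex region $\Omega=\{(x,y):\|y\|\le R+1\}$.

(a) The implicit function theorem gives $\partial y_\mu=-J_\mu$. So $y_\mu$ is $\Lambda$-Lipschitz, as is its pointwise limit $y_0$. Since $\Lambda\ge1$, the map $x\mapsto(x,y_\mu(x))$ is $\sqrt2\Lambda$-Lipschitz, and (a) follows.

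(b) Let $u\in\mathcal S(x)$, and use the regularizer $\frac\mu2\|y-u\|^2$. Because $R=\infty$, the minimizer is again $\Lambda$-Lipschitz in the UL variable. It equals $u$ at $x$. At $x'$ it converges, as $\mu\to0$, to the projection of $u$ onto $\mathcal S(x')$. Hence $\operatorname{dist}(u,\mathcal S(x'))\le\Lambda\|x-x'\|$.

(c) Differentiating $H_\mu J_\mu=\partial_xc$ in a direction $\zeta$ gives

$$
\partial J_\mu[\zeta]\,\xi=H_\mu^{-1}\partial^2c[\zeta,(\xi,-J_\mu\xi)] .
$$

So $J_\mu$ is $\sqrt2\Lambda^2$-Lipschitz on $\Omega$. The map $d_\mu=\nabla_xf-J_\mu^\top\nabla_yf$ therefore satisfies

$$
\|d_\mu\|\le\sqrt2L_f\Lambda,\qquad\operatorname{Lip}(d_\mu)\le2\sqrt2L_f\Lambda^2\quad\text{on }\Omega. \tag{5}
$$

The hypergradient of the agent is $d_\mu(x,y_\mu(x))$, which is thus $4L_f\Lambda^3$-Lipschitz for $\mu>0$. The gradients $\nabla\Phi_\mu$ are uniformly bounded and equicontinuous, and $\Phi_\mu\to\Phi_0$ pointwise. The claims at $\mu=0$ follow from the Arzelà–Ascoli theorem. ∎

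**Step 4: One Newton step tracks the LL solution.**

We use the affine-invariant argument of Deuflhard and Heindl (1979). Let $z(\tau)$, $\tau\in[0,1]$, be a segment of length $r$ in $\Omega$, and put $Y(\tau)=H_\mu(z(0))^{-1}H_\mu(z(\tau))$. Then $Y'=Y\,H_\mu^{-1}H_\mu'$, and (4) gives $\|H_\mu^{-1}H_\mu'\|\le\Lambda r$. By Grönwall's inequality, $\|Y(\tau)-I\|\le e^{\Lambda r}-1$.

Take the segment from $(x,y)$ to $(x,y_\mu(x))$. The Newton iterate $y^+$ satisfies

$$
y^+-y_\mu(x)=\int_0^1(I-Y(\tau))\,d\tau\ \big(y-y_\mu(x)\big).
$$

Since $e^{1/4}-1<1/3$, we obtain

$$
\|y-y_\mu(x)\|\le\frac1{4\Lambda}\quad\Longrightarrow\quad\|y^+-y_\mu(x)\|\le\frac13\|y-y_\mu(x)\|. \tag{6}
$$

The derivatives of $y_\mu$ and $J_\mu$ with respect to $\log\mu$ are $-\mu H_\mu^{-1}y_\mu$ and $-\mu H_\mu^{-1}J_\mu$, and $\|\mu H_\mu^{-1}\|\le1$. So replacing $\mu_t$ by $\mu_{t+1}$ changes $y_\mu$, $\Phi_\mu$ and $d_\mu$ by at most $\delta_t$, $L_f\delta_t$ and $L_f\Lambda\delta_t$, respectively.

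From now on, $C$ denotes constants polynomial in $\Lambda,L_f,m,1/(1-\lambda)$. Stack the variables of the agents. The tracking update preserves $\bar h_t=\bar d_t$, so $\bar x_{t+1}=\bar x_t-\alpha\bar d_t$. Define

$$
X_t=\|x_t-\mathbf 1\otimes\bar x_t\|,\qquad W_t=\|h_t-\mathbf 1\otimes\bar d_t\|,\qquad U_t=\|x_{t+1}-x_t\|,
$$

and let $e_{i,t}=\|y_{i,t}-y_{i,\mu_t}(x_{i,t})\|$. The updates give $X_1=0$, $W_1\le\|d_1\|$, and

$$
X_{t+1}\le\lambda X_t+\alpha W_t,\quad W_{t+1}\le\lambda W_t+\|d_{t+1}-d_t\|,\quad U_t\le2X_t+\alpha W_t+\alpha\sqrt m\|\bar d_t\|. \tag{7}
$$

We claim that $e_{i,t}\le1/(8\Lambda)$ for all $i$ and $t$. Suppose this holds up to time $t$. Then the iterates so far lie in $\Omega$. By (5) and (7), $W_t\le C$, $X_t\le C\alpha$ and $U_t\le C\alpha$, with $C$ independent of $t$ and $\alpha$.

Choose $\alpha$ so that $C\alpha\le1/(16\Lambda^2)$. The LL target of each agent then moves by at most $\Lambda U_t+\delta_t\le1/(8\Lambda)$. So (6) applies and proves the claim at time $t+1$. With $E_t^2=\sum_ie_{i,t}^2$, it also gives

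$$
E_{t+1}\le\tfrac13\big(E_t+\Lambda U_t+\sqrt m\,\delta_t\big). \tag{8}
$$

**Step 5: Proof of Theorem 3.**

We have $\|y_{t+1}-y_t\|\le E_t+E_{t+1}+\Lambda U_t+\sqrt m\,\delta_t$. So (5) and (8) give

$$
\|d_{t+1}-d_t\|\le C(U_t+E_t+\delta_t). \tag{9}
$$

We close these recursions by a small-gain argument, as in Nedić et al. (2017). For a sequence $a$, write $|a|=(\sum_{t\le T}\|a_t\|^2)^{1/2}$. We may set $\delta_T=0$, since $\mu_{T+1}$ does not affect the quantities being bounded. A nonnegative recursion $a_{t+1}\le qa_t+b_t$ with $0\le q<1$ implies $|a|\le(a_1+|b|)/(1-q)$. Hence (7)–(9) yield

$$
|X|\le C\alpha|W|,\qquad|U|\le C\alpha(|W|+|\bar d|),\qquad|E|+|W|\le C(1+|U|+|\delta|).
$$

For $\alpha$ below an inverse polynomial threshold, the term $|U|$ can be absorbed. This leaves

$$
|X|+|E|\le C(1+|\delta|+\alpha|\bar d|). \tag{10}
$$

Let also $4L_f\Lambda^3\alpha\le1/2$. Theorem 2(c) gives

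$$
\Phi_{\mu_t}(\bar x_{t+1})\le\Phi_{\mu_t}(\bar x_t)-\frac\alpha2\|\nabla\Phi_{\mu_t}(\bar x_t)\|^2-\frac\alpha4\|\bar d_t\|^2+\frac\alpha2\|\nabla\Phi_{\mu_t}(\bar x_t)-\bar d_t\|^2 .
$$

By (5), the last norm is at most $C(X_t+E_t)$. Sum over $t$, allow $L_f\delta_t$ for each change of $\mu$, and use (10):

$$
\frac\alpha2\sum_{t\le T}\|\nabla\Phi_{\mu_t}(\bar x_t)\|^2+\frac\alpha4|\bar d|^2\le L_f\Delta+L_f\sum_{t<T}\delta_t+C\alpha\big(1+|\delta|^2+\alpha^2|\bar d|^2\big).
$$

Fix $\alpha$ so that, in addition, $C\alpha^2\le1/8$. Since $|\delta|^2\le\sum_{t<T}\delta_t$, another use of (10) gives

$$
\sum_{t\le T}\Pi_t+|\bar d|^2\le C\Big(1+\Delta+\sum_{t<T}\delta_t\Big). \tag{11}
$$

The last sum equals $(1+R)\log(\mu_1/\mu_T)$. ∎

**Step 6: Proof of Corollary 1.**

The linear map $(x,u,w)\mapsto(x,u_i+w)$ has norm $\sqrt2$. Also $H_i\xi\in\mathcal Z(H_i)$ for $\|\xi\|\le1$. So the lifted problem satisfies Assumptions 1–3 with constants $2L_f$ and $2L$, and it has the same $\Delta$.

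Let $(x,u)$ be the network average with the smallest hypergradient, and let $w_i$ be the regularized LL solutions there. Put

$$y_i=u_i+w_i,\qquad v_i=\tfrac1mH_{i,\mu}^{-1}\nabla_yf_i(x,y_i).$$

The lifted hypergradient has blocks

$$
\frac1m\sum_i\nabla_xf_i-\sum_i\nabla^2_{xy}g_i\,v_i\qquad\text{and}\qquad\frac1m\nabla_yf_i-H_iv_i .
$$

These form the gradient of the Lagrangian in $(x,y)$. By (11), its squared norm is at most $C(1+\Delta)/T$.

The remaining block is $-\nabla_yg_i=\mu w_i$. The network average has moved by at most $\alpha\sqrt T|\bar d|$, and $w_i$ is $2\Lambda$-Lipschitz in it. So $\|w_i\|\le\Delta+C\sqrt{T(1+\Delta)}$. With $\mu=1/T$, this gives $\sum_i\|\nabla_yg_i\|^2\le C(1+\Delta)^2/T$. ∎

**Step 7: Proof of Theorem 4.**

The upper bound is Theorem 3 with constant $\mu$. The oracle supplies the warm start and evaluates $\nabla\Phi_\mu(\bar x_t)$, so the best iterate can be selected.

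For the lower bound, take any $A,B\in\mathcal K$ with $H=A+B\succ0$ and $K:=\|H^{-1}A\|\ge1$. Choose unit vectors $u,v$ with $H^{-1}Au=Kv$. Let $F$ be smooth, with $|F|\le1$ and $K$-Lipschitz gradient, and put $\theta=F/K$. Give every agent the objectives

$$
g(x,y)=\tfrac12\big(y-\theta(x)u\big)^\top A\big(y-\theta(x)u\big)+\tfrac12y^\top By,\qquad f(x,y)=\rho(\langle v,y\rangle).
$$

Since $\|\nabla F\|^2\le2K(F-\inf F)\le4K$, we have $\|\nabla\theta\|\le2$. Also $\|\nabla^2\theta\|\le1$. Moreover,

$$c=Hy-\theta(x)Au,\qquad Au\in\mathcal Z(H),\qquad y_0(x)=F(x)v.$$

Thus Assumptions 1–3 hold with $L_f=1$, $L=2$ and any $R\ge1$, and $\Delta\le4$.

Take $\mu=\lambda_{\min}(H)$. Then $y_\mu(x)=F(x)(H+\mu I)^{-1}Hv$, so

$$
\Phi_\mu=\beta F,\qquad\beta=v^\top(H+\mu I)^{-1}Hv\in[\tfrac12,1].
$$

Every oracle answer at $(i,x,y)$ is determined by the value and derivatives of $F$ at $x$. An $\epsilon$-stationary point of $\Phi_\mu$ is $2\epsilon$-stationary for $F$. Counting the output as one more query, Lemma 3 gives

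$$N(\mathcal K,\epsilon)\ge\frac{c_0K}{4\epsilon^2}-2.$$

Take the supremum over $A$ and $B$, and apply Theorem 1. ∎

**Step 8: Proof of Theorem 5.**

Put $Q_i=(\nabla^2G_i(y_{i,\mu})+\mu I)^{-1}$ and $\bar Q=\frac1m\sum_iQ_i$. A variation $\dot s$ produces

$$
\dot x=(I+\bar Q)^{-1}\dot s,\qquad\dot y_i=Q_i\dot x .
$$

(a) If $m=1$, then $\dot s=\dot x+\dot y_1$ and $\langle\dot x,\dot y_1\rangle\ge0$. So $\|\dot x\|^2+\|\dot y_1\|^2\le\|\dot s\|^2$.

(b) Suppose $\mathcal K$ has a finite dictionary. By Lemma 1(b), the inverses of its positive definite elements lie in a curvature cone $\mathcal K'$ that also has a finite dictionary. Therefore

$$
\frac1m\sum_i\|\dot y_i\|=\max_{\|u_i\|\le1}\Big\langle\dot s,\ (I+\bar Q)^{-1}\sum_i\frac{Q_i}mu_i\Big\rangle\le\chi(\mathcal K')\|\dot s\|.
$$

So $\Psi_\mu$ is $(1+\chi(\mathcal K'))$-Lipschitz.

Conversely, take positive definite $A,B\in\mathcal K$. Let the $G_i$ be quadratic forms with Hessians $\tau A,\tau B,I,\dots,I$, and put $\mu=\tau^2$. As $\tau\to0$,

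$$
Q_1(I+\bar Q)^{-1}\to mA^{-1}(A^{-1}+B^{-1})^{-1}=m(A+B)^{-1}B .
$$

Take $f_1=\rho(\langle v,y\rangle)$ with $\|v\|=1$, and $f_i=0$ for $i>1$. Then $\|\nabla\Psi_\mu(0)\|\to\|v^\top(A+B)^{-1}B\|$. Positive definite matrices are dense in $\mathcal K$, so any common Lipschitz constant is at least $\chi_2$. Theorem 1 completes (b).

(c) Fix $n$ disjoint closed intervals $I_k\subset[0,1]$. Let $\varphi_k:\mathbb R\to[0,1]$ be a smooth bump supported in the interior of $I_k$, with $\varphi_k(w^k)=1$ at some point $w^k$. Put $\varphi_0=0$. Writing $y=(w,t)$, define instance $k\in\{0,\dots,n\}$ by

$$
G_1=\tfrac12w^2,\qquad G_2=\tfrac12w^2+\nu\big(\tfrac12t^2-\rho(t)\varphi_k(w)\big),\qquad f_1=0,\qquad f_2=-\rho(t),
$$

with $\mu=\nu^2$. For small $\nu$, the Hessian of $G_2$ has diagonal entries at least $1/2$ and $\nu/2$, and off-diagonal entry $O(\nu)$. So we may fix $\nu<1/24$ for which all the instances are convex.

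In instance $0$, the second price coordinate equals $\mu t_1=(\nu+\mu)t_2$. Hence it has the same sign as $t_1$ and $t_2$. On $\|s\|\le3$ this gives $|t_1|\le6$ and $|t_2|\le6\nu$, so $\Psi_\mu>-1/8$.

In instance $k\ge1$, the price $((1+\mu)w^k,0)$ produces $y_1=(w^k,0)$ and $y_2=(w^k,1/(1+\nu))$. At this point $\|s\|\le3$ and $\Psi_\mu<-1/3$.

Let $\mathcal U_k$ be the set of $s$ at which agent 2's response in instance $0$ has $w\in I_k$. These sets are disjoint. Outside $\mathcal U_k$, the responses of instance $0$ also satisfy the optimality conditions of instance $k$, so the two instances give identical answers. In particular, every $1/8$-minimizer for instance $k$ lies in $\mathcal U_k$.

Fix the random seed of an algorithm that makes $q$ evaluations. On instance $0$, its queries and output meet at most $q+1$ of the sets $\mathcal U_k$. For every other $k$ it behaves identically and fails. For uniformly random $k\ge1$, its success probability is thus at most $(q+1)/n$, and $n$ is arbitrary. ∎

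## Appendix B: Supporting Lemmas

All three lemmas are known. We include the short proofs of the first two.

**Lemma 1.** *Let $A$ have rows $a_k^\top$, let $W=\operatorname{diag}(w)\succeq0$, and suppose $H=A^\top WA\succ0$.*

*(a) For every $s$, the vector $H^{-1}A^\top Ws$ is a convex combination of the vectors $A_B^{-1}s_B$, over row sets $B$ with $A_B$ invertible.*

*(b) $H^{-1}$ is a nonnegative combination of finitely many matrices $n_Sn_S^\top$ that depend only on $A$.*

*Proof.* Write $w^B=\prod_{k\in B}w_k$. Let $A^{(j)}$ be $A$ with column $j$ replaced by $s$. Cramer's rule and the Cauchy–Binet formula give

$$
(H^{-1}A^\top Ws)_j=\frac{\det(A^\top WA^{(j)})}{\det H}=\frac{\sum_Bw^B\det(A_B)^2\,(A_B^{-1}s_B)_j}{\sum_Bw^B\det(A_B)^2},
$$

which proves (a).

For each set $S$ of $p-1$ rows, define $n_S$ by $\langle n_S,v\rangle=\det[A_S;v^\top]$. The same formula gives

$$
\det H\cdot v^\top H^{-1}v=\det(H+vv^\top)-\det H=\sum_Sw^S\langle n_S,v\rangle^2,
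$$

which proves (b). ∎

**Lemma 2** (Motzkin and Wasow, 1953). *Every $S_0\succ0$ has a neighborhood in the symmetric matrices that is represented by one finite dictionary.*

*Proof.* Matrices near $I$ are diagonally dominant. They are therefore nonnegative combinations of the matrices $e_ae_a^\top$ and $(e_a\pm e_b)(e_a\pm e_b)^\top$. For general $S_0$, multiply these vectors by $S_0^{1/2}$ and normalize. ∎

**Lemma 3** (Carmon et al., 2020, Theorem 1, Lipschitz-gradient case). *There is an absolute constant $c_0>0$ with the following property. Let $K,\epsilon>0$, and consider a deterministic algorithm that receives the value and all derivatives at each query. Then there is a smooth function $F$ on some Euclidean space, with $|F|\le1$ and $K$-Lipschitz gradient, such that $\|\nabla F\|>\epsilon$ at each of the first $\lfloor c_0K/\epsilon^2\rfloor$ queries.*

The cited theorem is stated for a bound on the initial gap. Its hard functions are rotations of a chain of $n$ terms, each of absolute value less than $12$. For initial gap $1$, the chain is multiplied by a factor of at most $1/(12n)$, which gives $|F|\le1$.
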